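# A short proof of the uniform convergence of variable kernel estimates

Claude

*Autonomous unpublished manuscript*

*Key words and phrases*: Density estimation, variable kernel estimate, nearest neighbours, complete convergence, exponential inequality.

*AMS subject classifications*: Primary 62G07; secondary 60F15, 62G20.

## ABSTRACT

Let $f$ be a uniformly continuous density on $\mathbb R^d$. From an independent sample of size $n$, form the kernel estimate $f_n$ in which the bandwidth of each observation is its $k$th nearest neighbour distance. Suppose that $k/n\to0$ and $k/\log n\to\infty$, and that the kernel is a bounded, radially nonincreasing density supported on the unit ball. Devroye and Penrod showed that $P(\sup_x|f_n(x)-f(x)|>\epsilon)$ is then exponentially small in $k$. We give a short, self-contained proof, based on counting sample points in cubes. We also show that the restriction on the support of the kernel can be removed.

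## RÉSUMÉ

Soit $f$ une densité uniformément continue sur $\mathbb R^d$. À partir de $n$ observations indépendantes, on forme l'estimateur à noyau $f_n$ où la fenêtre de chaque observation est la distance à son $k$-ième plus proche voisin. Supposons que $k/n\to0$ et $k/\log n\to\infty$, et que le noyau soit une densité bornée, radiale et décroissante, portée par la boule unité. Devroye et Penrod ont montré que $P(\sup_x|f_n(x)-f(x)|>\epsilon)$ est alors exponentiellement petite en $k$. Nous en donnons une preuve courte et autonome, fondée sur le dénombrement des observations dans des cubes. Nous montrons aussi que l'hypothèse sur le support du noyau est superflue.

## 1. INTRODUCTION

A kernel estimate can smooth more where data are scarce, and still integrate to one, if every observation carries its own bandwidth. Let $X_1,\dots,X_n$ be drawn independently from a density $f$ on $\mathbb R^d$, let $k=k_n$ be an integer with $1\le k<n$, and let $H_i$ be the $k$th smallest of the distances $\|X_j-X_i\|$, $j\ne i$. For a density $K$, the *variable kernel estimate* is

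$$f_n(x)=\sum_{i=1}^n\frac1{nH_i^d}\,K\Big(\frac{X_i-x}{H_i}\Big).\tag{1}$$

It goes back to Breiman, Meisel, and Purcell (1977). Devroye (1985) proved its $L_1$ consistency, and Devroye and Penrod (1986) proved its uniform consistency on all of $\mathbb R^d$ for uniformly continuous $f$. We know of no other proof of the latter theorem. For related estimates from univariate, possibly censored data, Schäfer (1985) gave a simplified proof of uniform consistency, and Schäfer (1986) and Weißbach (2004) argued from the local behaviour of the empirical measure, as we shall.

The difficulty with (1) is that $f$ is not bounded away from zero. Observations in sparse regions have large bandwidths, and so affect the estimate far away. We dispose of them with one deterministic bound: for a bounded kernel of compact support, all the terms with $H_i>R$ together contribute $O(k/(nR^d))$, uniformly in $x$. This is already negligible when $R$ is a large multiple of $(k/n)^{1/d}$, and on that scale $f$ is almost constant.

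Call $K$ *radially nonincreasing* if $K(x)$ is a nonincreasing function of $\|x\|$.

THEOREM 1. *Let $f$ be a uniformly continuous density, and let $K$ be a bounded, radially nonincreasing density with compact support. Suppose that*

$$k/n\to0,\qquad k/\log n\to\infty.\tag{2}$$

*Then to each $\epsilon>0$ there correspond $\delta>0$ and $n_0$ for which*

$$P\Big(\sup_x|f_n(x)-f(x)|>\epsilon\Big)\le e^{-\delta k},\qquad n\ge n_0.\tag{3}$$

REMARK 1. This contains both theorems of Devroye and Penrod (1986). Their Theorem 1 treats the uniform kernel on a ball, and their Theorem 2 treats the kernels above that vanish outside the unit ball. By (2), $\sum_n e^{-\delta k_n}<\infty$, so the convergence is complete, and hence almost sure.

REMARK 2. The original proof has five lemmas. Two of them import substantial results: the uniform consistency of the nearest neighbour density estimate (Devroye and Wagner 1977), and an inequality of Vapnik–Chervonenkis type (Devroye and Wagner 1980). The other three control the bandwidths, by a covering with cones as in Stone (1977), by compactness, and by tangent spheres. Three error terms are then bounded separately for the uniform kernel, and the argument is revisited for other kernels. The proof below uses none of these lemmas and treats all the kernels at once. Its only probabilistic tool is Markov's inequality, applied to binomial variables.

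REMARK 3. Several of our ingredients are familiar. Trapping a nearest neighbour bandwidth between two fixed ones is an idea of Moore and Yackel (1977). Lemma 1 is a packing argument of the kind used for nearest neighbour balls in computational geometry; compare Miller, Teng, Thurston, and Vavasis (1997). Lemma 2 combines the usual inner and outer approximation by cubes with the method of Chernoff (1952). Integration over the level sets of $K$ is a continuous form of the step function approximation of Devroye and Penrod.

With a few more lines, the same two lemmas cover kernels such as the normal density, which the 1986 theorems exclude.

THEOREM 2. *Let $f$ be a uniformly continuous density, and assume* (2). *Then the conclusion of Theorem 1 holds for every bounded, radially nonincreasing density $K$.*

## 2. PROOFS

Write $|S|$ for the volume of a set $S$, $\mu(S)$ for $\int_Sf$, and $N(S)$ for the number of sample points in $S$. Let $B(x,r)$ be the closed ball with centre $x$ and radius $r$, and put

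$$c=|B(0,1)|,\qquad h=\Big(\frac k{cn}\Big)^{1/d},\qquad M=\sup_xf(x).$$

Then $h\to0$, and $M<\infty$ because $f$ is integrable and uniformly continuous. Discarding a null event, we take the sample points to be distinct. By the definition of $H_i$,

$$H_i>r\quad\text{if and only if}\quad N(B(X_i,r))\le k.\tag{4}$$

An event holds *with high probability* if, for some $\delta>0$ and all large $n$, it fails with probability at most $e^{-\delta k}$.

LEMMA 1. *For all $x$ and all $b,R>0$,*

$$\sum_{i:\ H_i>R,\ \|X_i-x\|\le bH_i}\frac1{H_i^d}\le\frac{A_b\,k}{R^d},\qquad\text{where }A_b=2\lceil4b\sqrt d\,\rceil^d.$$

*Proof.* Consider the terms with $r<H_i\le2r$. Their points $X_i$ lie in a cube of side $4br$ centred at $x$. Cut it into $A_b/2$ cubes of diameter at most $r$. By (4), a small cube that contains one of these points contains at most $k$ sample points. These terms therefore add up to at most $A_bk/(2r^d)$. Now sum over $r=R,2R,4R,\dots$. Q.E.D.

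LEMMA 2. *Let $f$ be uniformly continuous, assume* (2), *and fix $T,\eta>0$. With high probability,*

$$\big|N(S)-nf(x)|S|\big|<\eta k\tag{5}$$

*simultaneously for all $x$ and all open or closed balls $S\subseteq B(x,Th)$.*

*Proof.* Partition $\mathbb R^d$ into a grid of cubes of side $\theta h$, where $0<\theta\le1$. For a ball $S$ of radius at most $Th$, let $S^-$ be the union of the cubes contained in $S$, and $S^+$ the union of those that meet $S$. Every point of $S^+\setminus S^-$ is within $\theta h\sqrt d$ of the boundary of $S$, so

$$n\mu(S^+\setminus S^-)\le Mk\big\{(T+\theta\sqrt d)^d-(T-\theta\sqrt d)_+^d\big\}.$$

Fix $\theta$, independently of $n$, so that this is at most $\eta k/3$. The set $S^+$ consists of at most $m=(2T/\theta+2)^d$ cubes. Put $\gamma=\eta/(3m)$, and suppose that

$$|N(Q)-n\mu(Q)|<\gamma k\quad\text{for every cube }Q\text{ of the grid}.\tag{6}$$

From $N(S^-)\le N(S)\le N(S^+)$ we get $|N(S)-n\mu(S)|\le2\eta k/3$. If $S\subseteq B(x,Th)$, then also

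$$\big|n\mu(S)-nf(x)|S|\big|\le kT^d\sup_{\|y-z\|\le Th}|f(y)-f(z)|<\eta k/3$$

for large $n$. Thus (6) implies (5), and it remains to show that (6) holds with high probability.

The count $N(Q)$ is binomial with mean $\nu=n\mu(Q)\le Mk/c$. For $|t|\le1$,

$$Ee^{t(N(Q)-\nu)}\le e^{\nu(e^t-1-t)}\le e^{\nu t^2}.$$

Fix $t\in(0,1]$ with $tM/c<\gamma$. Apply Markov's inequality to the nonnegative variable $\cosh\{t(N(Q)-\nu)\}-1$, and use $e^u-1\le ue^u$:

$$P(|N(Q)-\nu|\ge\gamma k)\le\frac{e^{\nu t^2}-1}{\cosh(t\gamma k)-1}\le\mu(Q)\,\frac{n\,e^{t^2Mk/c}}{\cosh(t\gamma k)-1}.$$

Since $\sum_Q\mu(Q)=1$, the last fraction bounds the probability that (6) fails. As $\log n=o(k)$, this fraction equals $\exp\{-(t\gamma-t^2M/c+o(1))k\}$, and $t\gamma-t^2M/c>0$. Q.E.D.

*Proof of Theorem 1.* Let $K$ vanish outside $B(0,b)$. Fix $\eta\in(0,1/2]$, and put $R=\eta^{-1/d}h$, so that $ncR^d=k/\eta$. We work on the event of Lemma 2 with $T=(b+1)\eta^{-1/d}$. On it, (5) holds for all $x$ and all balls inside $B(x,(b+1)R)$.

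Fix $x$, and put $C=cK(0)A_b$. By Lemma 1, for any $\rho>0$,

$$\text{the terms of (1) with }H_i>\rho\text{ add up to at most }C\eta\,(R/\rho)^d.\tag{7}$$

Call $i$ *near* if $\|X_i-x\|\le bR$. A nonzero term of (1) whose index is not near has $H_i>R$.

*Case 1: $f(x)<2\eta$.* Let $\rho=4^{-1/d}R$. For near $i$, (5) gives $N(B(X_i,\rho))<k/2+\eta k\le k$, so $H_i>\rho$ by (4). Hence every nonzero term has $H_i>\rho$, and (7) yields $f_n(x)\le4C\eta$.

*Case 2: $f(x)\ge2\eta$.* Define $r_-<r_+\le R$ by

$$ncr_\pm^df(x)=(1\pm\eta)k.$$

For near $i$, (5) gives $N(B(X_i,r_-))<k<N(B(X_i,r_+))$, so $r_-<H_i\le r_+$ by (4). Let $G(r)=\sum_iK((X_i-x)/r)$. For $r\le R$, only near indices contribute to this sum. The monotonicity of $K$, and (7) with $\rho=R$, give

$$\frac{G(r_-)}{nr_+^d}\le f_n(x)\le\frac{G(r_+)}{nr_-^d}+C\eta.\tag{8}$$

For $0<r\le R$ and $0<t<K(0)$, the set $S_t=\{y:K((y-x)/r)>t\}$ is a ball inside $B(x,bR)$. Moreover, $\int_0^{K(0)}N(S_t)\,dt=G(r)$ and $\int_0^{K(0)}|S_t|\,dt=r^d$. Integrating (5) over $t$ therefore gives

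$$|G(r)-nr^df(x)|\le K(0)\eta k.$$

Substituting in (8), and using the definition of $r_\pm$, we obtain

$$f(x)\,\frac{1-\eta-cK(0)\eta}{1+\eta}\le f_n(x)\le f(x)\,\frac{1+\eta+cK(0)\eta}{1-\eta}+C\eta.$$

In both cases,

$$|f_n(x)-f(x)|\le\{2+4C+4M+2McK(0)\}\,\eta.$$

The factor in braces does not depend on $x$, $n$ or $\eta$. Choosing $\eta$ small proves (3). Q.E.D.

*Proof of Theorem 2.* For $a>0$, write $K=(K-a)_+ +\min(K,a)$, and let $q=\int\min(K,a)$. By dominated convergence, $q\to0$ as $a\to0$; take $a$ so small that $q<1$. Then $(K-a)_+/(1-q)$ is a kernel covered by Theorem 1. If $g_n$ is the corresponding estimate, then $f_n=(1-q)g_n+e_n$, where $e_n$ is the sum (1) with $\min(K,a)$ in place of $K$.

Let $\rho=(2M)^{-1/d}h$. Apply Lemma 2 with $T=(2M)^{-1/d}$ and $\eta=1/2$. With high probability, $N(B(X_i,\rho))<k$ for all $i$, so that every $H_i$ exceeds $\rho$. Let $b(t)$ be the radius of the ball $\{K>t\}$. Integrating Lemma 1 over these level sets, we find on this event that

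$$0\le e_n(x)\le\frac k{n\rho^d}\int_0^aA_{b(t)}\,dt=2Mc\int_0^aA_{b(t)}\,dt$$

for all $x$. Consequently

$$\sup_x|f_n(x)-f(x)|\le\sup_x|g_n(x)-f(x)|+qM+2Mc\int_0^aA_{b(t)}\,dt.$$

The function $A_{b(t)}$ is integrable, because $A_b\le2(1+4b\sqrt d)^d$ and $\int_0^{K(0)}c\,b(t)^d\,dt=\int K=1$. We can thus fix $a$ so that the last two terms add up to at most $\epsilon/2$. By Theorem 1, the first term is at most $\epsilon/2$ with high probability. Since $k\to\infty$, the intersection of the two events also holds with high probability. Q.E.D.
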